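# Online Learning with Adversaries Beyond the Mean: The Exponential Price of Full Asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the observation-matrix framework for asynchronous Federated Learning (FL), each node sees one linear projection of a random vector $X\in\mathbb R^d$, and some nodes lie. We determine the minimax rate for learning the entire law of a bounded $X$ in Wasserstein distance, which controls all Lipschitz learning tasks at once. Suppose a fraction $\epsilon\le\epsilon_0<1/2$ of the nodes is adversarial. If one node answers at a time, the best error after $n$ queries, over all matrices and algorithms, is of order $n^{-1/(2d-1)}+\epsilon^{1/(d-1)}/\ln n$. If $k$ nodes measure the same sample, where $2\le k<d$, it is of order $n^{-1/(2d-k)}$, as if there were no adversaries. Thus, adversaries have an exponential cost under full asynchrony, but only a constant-factor cost once two nodes share each sample.

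## I. Introduction

An FL server must often work with nodes that are slow, see only part of the data, and cannot all be trusted. Ganesh, Reiffers-Masson, and Thoppe [1] proposed a framework that addresses these difficulties together. Node $i$ observes samples of $a_i^\top X$, where $a_i^\top$ is a row of a known observation matrix $A$. The server hears from one node at a time and uses the redundancy in $A$ to overcome adversaries.

Four works develop this framework. (i.) The original paper [1] shows that a sign-based algorithm converges almost surely to $\mathbb E[X]$. (ii.) Roy et al. [2] obtain the rate $n^{-1/2}$ for it. (iii.) Halder et al. [3] characterize what can be recovered about a fixed vector for an arbitrary $A$. (iv.) Paul et al. [4] treat smooth optimization, but their nodes can estimate directional derivatives of the objective. With projections of $X$ as the only data, these guarantees cover just the mean. They leave open whether the framework supports general learning tasks, and what adversaries then cost.

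We answer these questions by finding the optimal rate for learning the law of $X$. To isolate the effect of asynchrony, we let each sample be measured by $k$ randomly chosen nodes. The model of [1] is $k=1$.

Our starting point is that projections of $X$ form a tomographic data set. Without adversaries, polynomial rates in tomography are classical [5], and Wasserstein stability is studied in [6]. The error due to having finitely many views is dual to ridge-function approximation [7], [8]. The closest earlier results concern limited-angle tomography, where a missing set of directions leads to logarithmic rates [9], [10]; see [11] for the Wasserstein version. In those models, the set of views is given and every observation is genuine. Here, we design the views and an adversary then corrupts an unknown subset. Our problem also differs from robust sliced-Wasserstein estimation [12], where whole vectors are observed. Finally, paired measurements have a precedent in the packet pairs of network tomography [13].

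Our contributions are the following.

1. **Algorithm**: We give minimum-distance estimators that tolerate any adversarial fraction below $1/2$. For $k=2$, we also give an explicit polynomial-time estimator with a slower polynomial rate.

2. **Result**: Let $d\ge3$ and fix a positive adversarial fraction. For $k=1$, accuracy $\eta$ needs $\exp(\Theta(1/\eta))$ queries, compared with $\Theta(\eta^{-(2d-1)})$ without adversaries. For $k=2$, it needs $\Theta(\eta^{-(2d-2)})$ queries in either case. For $k=1$, we also find the sharp joint dependence on the numbers of queries, nodes, and adversaries.

3. **Analysis**: As in secure estimation [14], we use the fact that two candidate sets of honest nodes must overlap. The work lies in showing that every possible overlap is informative enough. This has two main parts.

   a) *Incidence bound*: For $k\ge2$, we find a matrix for which every set containing a fixed fraction of the nodes sees every relevant frequency at the optimal rate.

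   b) *Extrapolation*: For $k=1$, we bound a characteristic function across an arbitrary set of deleted directions. This adapts ideas of Kovrijkine [15] and Yomdin [16].

## II. Setup, Algorithm, and Main Result

**Setup**: Let $d\ge2$, let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal P$ be the set of probability laws on $\mathbb B$. There are $p$ nodes with known vectors $a_1,\dots,a_p\in\mathbb R^d$. An unknown set $M\subseteq[p]:=\{1,\dots,p\}$, with $|M|\le m$, is adversarial.

At time $t$, a tuple $I_t$ is drawn uniformly from $[p]^k$ and a sample $X_t$ is drawn from an unknown $P\in\mathcal P$. All draws are independent. Each node $i$ in $I_t$ reports a number $Y_t(i)$, which equals $a_i^\top X_t$ if $i\notin M$. The other reports are arbitrary and may depend on $P$, the algorithm, and all the draws.

We fix $\epsilon_0<1/2$, suppose $m\le\epsilon_0p$, and write $\delta=1-2\epsilon_0$ and $q=d-k$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $\epsilon_0$. They may change from line to line.

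**Goal**: Estimate $P$ in the Wasserstein distance
$$W(P,Q)=\sup\Big\{\int f\,d(P-Q): f\text{ is 1-Lipschitz}\Big\}.$$
If a loss is 1-Lipschitz in the data, minimizing its expectation under an estimate $\hat P$ gives excess risk at most $2W(\hat P,P)$. Define
$$R_k(n,p,m)=\inf_{A,\hat P}\ \sup\ \mathbb E\,W(\hat P,P),\qquad R_k^*(n,\epsilon)=\inf_{p\ge1}R_k(n,p,\lfloor\epsilon p\rfloor).$$
Here $\hat P$ uses $n$ queries, and the supremum is over $P$, $M$, and the adversary's strategy.

**Algorithm**: For a tuple $I$, let $V_I$ be the span of its rows and $\Pi_I$ the orthogonal projection onto $V_I$. With $\iota=\sqrt{-1}$, write
$$\varphi_Q(\xi)=\int e^{\iota\xi^\top x}\,dQ(x),\qquad \Phi_Q(I,\xi)=\varphi_Q(\Pi_I\xi).$$
Let $U_t\in V_{I_t}$ be the least-squares solution of the equations $a_i^\top u=Y_t(i)$, $i\in I_t$. If these nodes are honest, then $U_t=\Pi_{I_t}X_t$. The server forms the running averages
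$$y_n(I,\xi)=\frac{p^k}{n}\sum_{t=1}^n\mathbf 1\{I_t=I\}\,e^{\iota\xi^\top U_t}.\tag{1}$$
For an honest tuple, this is an unbiased estimate of $\Phi_P(I,\xi)$.

For a bandwidth $K\ge1$, let $\mathcal Z=\{z\in\mathbb Z^d:\|z\|\le2K\}$. Put
$$\langle z\rangle=1+\|z\|,\qquad w(z)=\langle z\rangle^{-2}\big(1+(\|z\|-K)_+\big)^{-2d}.$$
Let $h\in(0,1]$ be the constant from Lemma 1 below. For $S\subseteq[p]$, the tuples of $S$ that see the frequency $z$ are
$$E_S(z)=\{I\in S^k:\|z-\Pi_Iz\|\le h\}.$$
When these sets are non-empty for all $z\in\mathcal Z$, define the seminorm
$$\|y\|_S^2=\sum_{z\in\mathcal Z}w(z)\bigg|\frac1{|E_S(z)|}\sum_{I\in E_S(z)}y(I,z)\bigg|^2.\tag{2}$$

For $k\ge2$, the server minimizes
$$\max_{S\subseteq T,\ |S|\ge p-2m}\|y_n-\Phi_Q\|_S\tag{3}$$
over $Q\in\mathcal P$ and $T\subseteq[p]$ with $|T|=p-m$. It outputs the minimizing law.

For $k=1$, it first finds a pair $(Q_0,T)$ that minimizes, over the same choices,
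$$\max_{i\in T}\ \sup_{|s|\le n}|y_n(i,sa_i)-\varphi_Q(sa_i)|.\tag{4}$$
It sets $\tilde y(i,\cdot)=y_n(i,\cdot)$ for $i\in T$, and $\tilde y(i,\cdot)=\Phi_{Q_0}(i,\cdot)$ otherwise. It then outputs a law minimizing $\|\tilde y-\Phi_Q\|_{[p]}$.

These objectives are continuous on the weakly compact set $\mathcal P$. Hence minimizers exist and can be chosen measurably.

**Assumptions**: The upper bounds use the following design choices. The lower bounds apply to all matrices and algorithms.

1. **Observation matrix**: For $k=1$, partition the unit sphere into $p$ cells of equal area and diameter at most $Cp^{-1/(d-1)}$. Such a partition exists for every $p$ [17]. Take $a_i$ in the $i$-th cell. For $k\ge2$, take the matrix from Lemma 3.

2. **Bandwidth**: Let $\rho=(m/p)^{1/(d-1)}$, with $1/0=\infty$. For a sufficiently small $c$, take
$$K=\begin{cases}c\min\{n^{1/(2d-1)},\ p^{1/q},\ (\ln n)/\rho\},&k=1,\\ c\min\{n^{1/(2d-k)},\ p^{1/q},\ (n/p)^{1/d}\},&k\ge2.\end{cases}\tag{5}$$
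If $K<1$, output any law in $\mathcal P$.

**Theorem 1.** *Let $1\le k<d$, $n\ge2$, and $0\le m\le\epsilon_0p$.*

1. *For every $k$,*
$$R_k(n,p,m)\ge c\left[n^{-1/(2d-k)}+p^{-k/(d-k)}+\frac{(m/p^k)^{1/(d-k)}}{\ln n}\right].$$

2. *For $k=1$ and $n\ge p^2$, this bound is attained:*
$$R_1(n,p,m)\asymp n^{-1/(2d-1)}+p^{-1/(d-1)}+\frac{(m/p)^{1/(d-1)}}{\ln n}.$$

3. *For $k\ge2$,*
$$R_k(n,p,m)\le C\left[n^{-1/(2d-k)}+p^{-1/(d-k)}+(p/n)^{1/d}\right].$$

4. *Uniformly over $\epsilon\in[0,\epsilon_0]$,*
$$R_k^*(n,\epsilon)\asymp\begin{cases}n^{-1/(2d-1)}+\dfrac{\epsilon^{1/(d-1)}}{\ln n},&k=1,\\[2mm] n^{-1/(2d-k)},&k\ge2.\end{cases}$$

The three terms in Statement 2 come from sampling noise, the finite number of views, and the adversary. Since the last one vanishes as $n\to\infty$, an asymptotic analysis would not detect it. Yet bringing the error down to order $p^{-1/(d-1)}$ takes $\exp(\Omega(m^{1/(d-1)}))$ queries. Statement 4 shows that adding nodes cannot remove this slowdown at a fixed adversarial fraction, whereas pairing them does.

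### A. Motivation for Paired Queries

A single node reveals $\varphi_P$ only on the line through $a_i$. By taking over all nodes near one direction, the adversary can therefore hide a cone of frequencies. Two nodes that measure the same sample reveal a plane, which can cross the cone even when both rows lie far outside it. The following example makes this concrete. It also covers $d=2$.

**Proposition 1.** *Let $k=2$ and let $K\ge2$ be an integer. There is an explicit matrix with $p\asymp K^d$ rows, and an algorithm running in time polynomial in $K$, that achieve $\mathbb E\,W(\hat P,P)\le C/K$ from $CK^{4d}\ln K$ queries whenever $m\le\epsilon_0p$.*

*Proof.* Let $L=\lceil4/\delta\rceil$ and $N=dKL$. Use the $p=N^d$ points of $\{1,\dots,N\}^d$ as rows. Fix $z\in\mathbb Z^d$ with $0<\|z\|\le K$. The rows split into at most $dKN^{d-1}=p/L$ maximal progressions with step $z$. Cut these into blocks of at most $L$ rows, using at most $2p/L\le\delta p/2$ blocks in total.

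Distinct nodes $i,j$ in a block satisfy $a_i-a_j=rz$ for a known $r\ne0$. If both are honest, then $(Y_t(i)-Y_t(j))/r=z^\top X_t$. Label each pair in a block with the sample mean of the cosine of this quantity. Let $\tau(x)$ be the least number of nodes that meet all pairs with label above $x$. It can be computed separately in each block, and the blocks have constant size. Estimate $\theta=\mathbb E\cos(z^\top X)$ by $\inf\{x:\tau(x)\le m\}$.

Suppose all honest pairs have labels within $\sigma$ of $\theta$. Then $M$ shows that $\tau(\theta+\sigma)\le m$. For $x<\theta-\sigma$, a cover can omit at most one honest node per block, so
$$\tau(x)\ge p-m-\delta p/2>m.$$
The estimate is thus within $\sigma$ of $\theta$. The sine is handled in the same way. Chernoff's and Hoeffding's bounds allow $\sigma=K^{-d}$, simultaneously for all $z$, with probability at least $1-1/K$.

On this event, linear programming finds a law on a $K^{-d-1}$-net of $\mathbb B$ that matches all the estimates within $2\sigma$. Rounding $P$ to the net gives one feasible solution. Inequality (7) below then gives error at most $C/K$. Off this event, any output in $\mathcal P$ has error at most 2. ∎

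## III. Proof of Theorem 1

### A. Informal Outline

For Statement 1, we construct a separate family of hard laws for each term. For the upper bounds, call $S\subseteq[p]$ *covering* if
$$|E_S(z)|\ge\gamma p^k\langle z\rangle^{-q}\qquad\text{for all }z\in\mathcal Z,$$
where $\gamma>0$ is a sufficiently small constant. A covering set of honest nodes suffices for the optimal rate (Section III-C).

For $k\ge2$, every set of at least $\delta p$ nodes can be made covering, and the noise can be controlled over all these sets at once (Section III-D). For $k=1$, deleting nodes destroys the covering property. We then extrapolate across the missing directions and confine the amplified noise to at most $2m$ nodes (Section III-E).

### B. Lower Bounds

*Proof of Statement 1.* Fix $A$. Within this subsection, enlarge each $V_I$ to have dimension exactly $k$. Revealing the projection of $X_t$ onto a larger space can only help the server.

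**Sampling term.** Fix a non-zero 1-Lipschitz function $\psi$ supported in $\mathbb B$, with $\int\psi=0$ and $|\psi|\le1/2$. Let $K=Cn^{1/(2d-k)}$. Choose $J\asymp K^d$ disjoint balls of radius $1/K$ inside $\frac12\mathbb B$, with centers $x_j$, and put $\psi_j(x)=\psi(K(x-x_j))$.

For $s\in\{-1,1\}^J$, let $P_s$ have density proportional to $1+\sum_js_j\psi_j$ on $\mathbb B$. The 1-Lipschitz test function $(2K)^{-1}\sum_j(s_j-s'_j)\psi_j$ gives
$$W(P_s,P_{s'})\ge cK^{-d-1}|\{j:s_j\ne s'_j\}|.$$

Changing one sign changes the projected density on any $k$-dimensional subspace by at most $CK^{-q}$. The change is confined to a set of volume at most $CK^{-k}$, on which both densities are at least $c$. The Kullback–Leibler divergence between the honest transcripts is therefore at most $CnK^{-2q-k}$. Since $2q+k=2d-k$, this is at most 1 when the constant in $K$ is large.

By Assouad's lemma [18, Theorem 2.12], any estimate of $s$ makes at least $cJ$ errors in expectation for some $s$. Rounding $\hat P$ to the nearest $P_s$ shows that its risk is at least $c/K$.

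For the other two terms, let $\phi_L$ be the density of a sum of $L$ independent uniform vectors on $[-1/(L\sqrt d),1/(L\sqrt d)]^d$. It is even and supported in $\mathbb B$. Its Fourier transform is $\prod_j\operatorname{sinc}(\xi_j/(L\sqrt d))^L$, where $\operatorname{sinc}x=(\sin x)/x$. Hence
$$|\hat\phi_L(\xi)|\le(dL/\|\xi\|)^L\ \text{ for }\xi\ne0,\qquad \hat\phi_L(\xi)\ge2^{-dL}\ \text{ for }\|\xi\|\le L.\tag{6}$$

**Finite-view term.** Homogeneous polynomials of degree $D$ form a space of dimension $\binom{D+d-1}{d-1}$. Vanishing on one $V_I$ imposes $\binom{D+k-1}{k-1}$ linear conditions. The ratio of these numbers is at least $(D/d)^q$. Thus, for $D=\lceil Cp^{k/q}\rceil$ with $C$ large, some real homogeneous $H$ of degree $D$ vanishes on every $V_I$ and has $\max_{\|\xi\|=1}|H(\xi)|=1$.

Let $L=2D$ and $g=L^{-D}H(\partial)\phi_L$. By (6),
$$|\hat g(\xi)|\le(d^2L/\|\xi\|)^D,\qquad \|g\|_1\ge\sup|\hat g|\ge4^{-dD}.$$
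As $D>d$, the function $g$ is continuous. It is also real, is supported in $\mathbb B$, and has integral zero. Let $P_\pm$ have densities $2g_\pm/\|g\|_1$, where $g_\pm$ are the positive and negative parts of $g$. Since $\hat g$ vanishes on every $V_I$, these laws generate identically distributed transcripts.

Now take a real, even Schwartz function $\psi$ with $\hat\psi=1$ on $\mathbb B$. Set $K=e\,4^dd^2L$ and $\psi_K=K^d\psi(K\cdot)$. Then
$$\int_{\mathbb B}|g-g*\psi_K|\le C\int_{\|\xi\|>K}|\hat g|\le CD^de^{-D}4^{-dD}\le\tfrac12\|g\|_1,$$
because $D$ is large. The function $f=\operatorname{sign}(g)*\psi_K$ is $CK$-Lipschitz and satisfies $\int fg\ge\frac12\|g\|_1$. So $W(P_+,P_-)\ge c/K$, and the risk is at least $cp^{-k/q}$.

**Adversarial term.** Suppose $m\ge1$. A uniform unit vector lies within distance $r$ of a given $k$-dimensional subspace with probability at most $Cr^q$. Take $r=c(m/p^k)^{1/q}\le1$. By averaging, there is a unit vector $\omega$ such that at most $m$ tuples satisfy $\operatorname{dist}(\omega,V_I)\le r$.

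Let $M$ contain one node from each such tuple, and let these nodes always report zero. The honest nodes in any query, repeated if necessary, form a tuple that avoids $M$. Their reports are thus determined by the projection of $X_t$ onto a $k$-dimensional space $V$ with $\operatorname{dist}(\omega,V)>r$.

Set $L=\lceil C\ln n\rceil>k$ and $K=edL/r$. Let $P_\pm$ have the densities
$$\phi_L(x)\big(1\pm\sin(K\omega^\top x)\big),$$
which integrate to 1 because $\phi_L$ is even. For $\xi\in V$,
$$\|\xi\pm K\omega\|\ge\max\{edL,\ \|\xi\pm K\Pi_V\omega\|\}.$$
The projected laws are supported in the unit ball of $V$. By Fourier inversion and (6), their total variation distance is at most
$$C\int_V\big(|\hat\phi_L(\xi-K\omega)|+|\hat\phi_L(\xi+K\omega)|\big)\,d\xi\le CL^ke^{-L}\le\frac1{2n}.$$
The two transcripts are therefore within total variation distance $1/2$.

On the other hand, the test function $\sin(K\omega^\top x)/K$ gives
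$$W(P_+,P_-)\ge\frac{1-\hat\phi_L(2K\omega)}{K}\ge\frac1{2K}.$$
Le Cam's two-point argument now bounds the risk below by $c/K\ge cr/\ln n$. The largest of the three lower bounds gives Statement 1. ∎

### C. Estimation from a Covering Set

From here on, $V_I$ has its original meaning. We first show that (2) controls the Wasserstein distance.

**Lemma 1.** *There is $h=h(d)\in(0,1]$ with the following property. If $K\ge1$ and $E_S(z)\ne\emptyset$ for all $z\in\mathcal Z$, then*
$$W(P,Q)\le C\big(K^{-1}+\|\Phi_P-\Phi_Q\|_S\big)\qquad\text{for all }P,Q\in\mathcal P.$$

*Proof.* Let $F=\varphi_P-\varphi_Q$. Fix a smooth function $\chi$ that equals 1 on $\mathbb B$ and has compact support in $(-\pi,\pi)^d$.

Let $f$ be 1-Lipschitz on $\mathbb R^d$ with $f(0)=0$. The $2\pi$-periodic extension of $\chi f$ is $C$-Lipschitz, so its Fourier coefficients satisfy $\sum_z\langle z\rangle^2|f_z|^2\le C$. Convolve it with $K^d\psi(K\cdot)$, where $\psi$ is a fixed Schwartz function with integral 1 and spectrum in $\mathbb B$. This changes its values by at most $C/K$. The result has frequencies $\|z\|\le K$ and coefficients bounded by $C|f_z|$. The Cauchy–Schwarz inequality gives
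$$W(P,Q)\le\frac CK+C\bigg(\sum_{z\in\mathbb Z^d,\ \|z\|\le K}\langle z\rangle^{-2}|F(z)|^2\bigg)^{1/2}.\tag{7}$$
It therefore suffices to bound the finite quantity $\mathcal N=\big(\sum_{z\in\mathbb Z^d}w(z)|F(z)|^2\big)^{1/2}$.

For $\|s\|\le h$, the function $\chi(x)(e^{\iota s^\top x}-1)$ and its derivatives up to order $2d+2$ are bounded by $Ch$. Expanding it in a Fourier series yields
$$|F(z+s)-F(z)|\le Ch\sum_{v\in\mathbb Z^d}\langle v\rangle^{-2d-2}|F(z+v)|.\tag{8}$$
Also, $\sqrt{w(z)}\le\langle v\rangle^{d+1}\sqrt{w(z+v)}$. By Minkowski's inequality, the right side of (8) has $\ell^2(w)$ norm at most $Ch\mathcal N$. Choose $h$ so that this is at most $\mathcal N/2$.

For $z\in\mathcal Z$, apply (8) with $s=\Pi_Iz-z$ and average over $I\in E_S(z)$. For the other frequencies, use $|F|\le2$ and $\sum_{z\notin\mathcal Z}w(z)\le CK^{-d-2}$. We obtain
$$\mathcal N\le\|\Phi_P-\Phi_Q\|_S+\mathcal N/2+C/K,$$
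which proves the claim. ∎

Let $y_n^\circ$ be the array (1) that would result if every node were honest, and put $\nu=y_n^\circ-\Phi_P$.

At most $C(1+r)^k$ lattice points of norm at most $r$ lie within distance 1 of $V_I$. Summing over dyadic shells gives, for each tuple $I$ and fixed exponent $s$,
$$\sum_{z\in\mathcal Z:\ I\in E_S(z)}\langle z\rangle^s\le\begin{cases}CK^{k+s},&s>-k,\\ C\ln(2K),&s=-k.\end{cases}\tag{9}$$

**Lemma 2.** *Every covering set $S$ satisfies $\mathbb E\|\nu\|_S^2\le CK^{d+q-2}/n$. If $d\ge3$, then also*
$$\mathbb E\max_{S\text{ covering}}\|\nu\|_S\le\frac CK\left[\sqrt{\frac{K^{d+q}}n}+\sqrt{\frac{pK^d}n}+\frac{pK^{(d+q)/2}}n\right].$$

*Proof.* Fix a covering $S$ and let $\pi_z=|E_S(z)|/p^k\ge\gamma\langle z\rangle^{-q}$. Define IID vectors in $\mathbb C^{\mathcal Z}$ by
$$G_t(z)=\frac{\sqrt{w(z)}}{\pi_z}\,\mathbf 1\{I_t\in E_S(z)\}\,e^{\iota z^\top\Pi_{I_t}X_t}.$$
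Then $\|\nu\|_S=\|\frac1n\sum_t(G_t-\mathbb EG_t)\|$. The first claim follows from
$$\mathbb E\|G_t\|^2=\sum_{z\in\mathcal Z}\frac{w(z)}{\pi_z}\le C\sum_{z\in\mathcal Z}\langle z\rangle^{q-2}\le CK^{d+q-2}.$$

Next, (9) with $s=2q-2$ gives $\|G_t\|^2\le CK^{d+q-2}$ surely. The variance in any single direction is much smaller. For a unit vector $u$, the Cauchy–Schwarz inequality gives
$$|\langle u,G_t\rangle|^2\le\bigg(\sum_{z:\,I_t\in E_S(z)}\frac{|u_z|^2}{\pi_z}\bigg)\bigg(\sum_{z:\,I_t\in E_S(z)}\frac{w(z)}{\pi_z}\bigg).$$
The first factor has mean 1. For $d\ge3$, (9) with $s=q-2$ bounds the second by $CK^{d-2}$.

We now use the following form of Talagrand's inequality [19]. Suppose $Z$ is the norm of the average of $n$ centered IID vectors, each with norm at most $b$ and variance at most $v$ in every unit direction. Then, for $x>0$,
$$\mathbb P\big(Z>2\mathbb EZ+C\sqrt{vx/n}+Cbx/n\big)\le e^{-x}.$$
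Apply this with $v=CK^{d-2}$, $b^2=CK^{d+q-2}$, and $x=p+x'$. A union bound over at most $2^p$ sets, followed by integration over $x'\ge0$, proves the second claim. ∎

### D. Analysis of Paired Queries

The next result shows that, for $k\ge2$, the adversary cannot hide any frequency in $\mathcal Z$.

**Lemma 3.** *Let $2\le k<d$. There are $c,\gamma>0$ such that, whenever $1\le K\le cp^{1/q}$, some matrix $A$ makes every $S$ with $|S|\ge\delta p$ covering.*

*Proof.* Draw the rows independently from the standard Gaussian law. By taking $c$ small, we may assume that $p$ exceeds any given constant. Since $E_S(0)=S^k$, only $z\ne0$ needs attention.

Fix such a $z\in\mathcal Z$ and a tuple $J$ of $k-2$ distinct nodes, empty if $k=2$. Condition on the rows in $J$. Project $z$ and the other rows onto $V_J^\perp$, which has dimension $q+2$. Choose orthonormal coordinates in which the projection of $z$ lies on the first axis.

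Almost surely, each projected row is a non-zero multiple of a vector $(t_i,1,u_i)$. The points $(t_i,u_i)\in\mathbb R\times\mathbb R^q$ are IID with the standard multivariate Cauchy density, which is bounded. The span of the projected rows $i$ and $j$ contains $(t_i-t_j,0,u_i-u_j)$. Therefore
$$\operatorname{dist}(z,V_{(J,i,j)})\le\|z\|\,\frac{\|u_i-u_j\|}{|t_i-t_j|}.\tag{10}$$

Fix a cube in $\mathbb R^{q+1}$ with probability at least $1-\delta/16$. Divide its $t$-axis into $L$ equal intervals, where $L$ is a large constant. Divide each other axis into $N=\lceil L\sqrt q\,\|z\|/h\rceil$ equal intervals. This produces $N^q$ columns, each made of $L$ boxes, and each box has probability at most $C/(LN^q)$.

Call two nodes a *good pair* if they lie in the same column, in boxes that are neither equal nor adjacent. By (10), a good pair satisfies $\operatorname{dist}(z,V_{(J,i,j)})\le h$.

Let $\lambda=\lfloor\delta p/(12N^q)\rfloor$. Once $L$ is fixed, a small $c$ ensures $\lambda\ge1$, and hence $\lambda\ge\delta p/(24N^q)$. Discard the nodes outside the cube. Also, from each box $b$ containing $n_b>\lambda$ nodes, discard $n_b-\lambda$ of them. Since $(n_b-\lambda)_+\le n_b(n_b-1)/\lambda$,
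$$\mathbb E\sum_b(n_b-\lambda)_+\le\frac{Cp^2}{\lambda LN^q}\le\frac{24Cp}{\delta L}\le\frac{\delta p}{16},$$
where the last inequality determines $L$.

The total number discarded thus has mean at most $\delta p/8$, and moving one point changes it by at most 1. By McDiarmid's inequality, it exceeds $\delta p/4$ with probability at most $e^{-\delta^2p/32}$. There are at most $Cp^{2d}$ choices of $(z,J)$. We can therefore fix a matrix for which at most $\delta p/4$ nodes are discarded for each choice.

Now let $|S|\ge\delta p$. For any $(z,J)$, the number $s$ of retained nodes of $S$ outside $J$ is at least $\delta p/2$. By the Cauchy–Schwarz inequality, at least $s^2/N^q$ ordered pairs of them share a column, counting repeated nodes. At most $3\lambda s\le s^2/(2N^q)$ of these pairs lie in equal or adjacent boxes. So $S$ contains at least
$$s^2/(2N^q)\ge cp^2\langle z\rangle^{-q}$$
good pairs. Summing over the tuples $J$ in $S$, of which there are at least $(\delta p/2)^{k-2}$, shows that $S$ is covering. ∎

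*Proof of Statement 3.* Take $K$ from (5). It suffices to show that $\mathbb E\,W(\hat P,P)\le C/K$. As $W\le2$, we may assume $K\ge1$. By enlarging $M$, we may also assume $|M|=m$.

Let $\Delta=\max_{|S|\ge p-2m}\|\nu\|_S$. All these sets are covering by Lemma 3. Since $d+q=2d-k$ and $q<d$, Lemma 2 and (5) give $\mathbb E\Delta\le C/K$.

The pair $(P,M^c)$ gives (3) a value of at most $\Delta$, and so does the minimizer $(\hat P,T)$. The set $S=T\cap M^c$ has at least $p-2m$ nodes and appears in both maxima. Thus $\|\Phi_{\hat P}-\Phi_P\|_S\le2\Delta$, and Lemma 1 finishes the proof. ∎

### E. Rest of the Proof

Let $k=1$, so that $q=d-1$ and $\rho^q=m/p$. We use the equal-area design, together with two published facts about a real polynomial $g$ of degree at most $D$ and a ball $B\subset\mathbb R^d$ of radius $\ell$. Below, $|\cdot|$ also denotes volume.

- **Remez inequality** [20]: If $E\subseteq B$ has positive volume, then $\sup_B|g|\le(4d|B|/|E|)^D\sup_E|g|$.
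- **Tube bound** [21]: If $g\not\equiv0$, the $r$-neighborhood of $\{g=0\}\cap B$ has volume at most $C\sum_{j=1}^d(Dr)^j\ell^{d-j}$.

**Lemma 4.** *There are $c,C>0$ such that the following holds. Let $1\le K\le cp^{1/q}$ and $|S|\ge p-2m$. For $P,Q\in\mathcal P$, put*
$$F=\varphi_P-\varphi_Q,\qquad b=\sup\{|F(sa_i)|:i\in S,\ 0\le s\le CK\}.$$
*Then*
$$\sup_{\|\xi\|\le2K}|F(\xi)|\le CK^{1/20}e^{CK\rho}\,b+2K^{-d}.$$

*Proof.* Fix $\xi$ with $\|\xi\|\le2K$, and let $\Gamma$ be the cone over the cells indexed by $S$. Let $B'$ and $B$ be the balls centered at $\xi$ with radii $\ell$ and $2\ell$, and write $u=\|\xi\|/\ell$.

The ball $B'$ lies in the shell about the origin with radii $(\|\xi\|-\ell)_+$ and $\|\xi\|+\ell$. The complement of $\Gamma$ occupies at most a fraction $2m/p$ of this shell. Hence
$$\frac{|B'\setminus\Gamma|}{|B'|}\le\frac{2m}p\big[(u+1)^d-(u-1)_+^d\big]\le2\epsilon_0+C\big(\rho u+(\rho u)^q\big).$$
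Here we used that the bracket is at most $1+C(u+u^q)$ and that $\rho^q\le\rho$. So there is a constant $\kappa>0$ such that
$$\ell\ge K\rho/\kappa\quad\Longrightarrow\quad|B'\cap\Gamma|\ge\tfrac\delta2|B'|=2^{-d-1}\delta|B|.\tag{11}$$

Choose, in order,
$$C_0=2^{d+4}d/\delta,\qquad\beta=\frac1{20\ln C_0},\qquad\Lambda=2C_0e^{1+d/\beta},$$
$$D=\lceil1+\beta\ln K+\Lambda K\rho/\kappa\rceil,\qquad\ell=D/\Lambda.$$
Then (11) applies and $1/\Lambda\le\ell\le CK$. Each $\zeta\in B'\cap\Gamma$ is within distance $r:=C(2K+\ell)p^{-1/q}$ of a point $\zeta'=\|\zeta\|a_i$ with $i\in S$. By reducing $c$, we can make $\Lambda r$ smaller than any given constant. In particular, $r\le\ell$ and $\zeta'\in B$.

Multiply $F$ by a complex number of modulus 1 so that $F(\xi)\ge0$. Let $g$ be the Taylor polynomial of $\operatorname{Re}F$ at $\xi$ of degree $D-1$. All derivatives of $F$ along unit directions are bounded by 2. So the Taylor error on $B$ is at most
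$$2(2\ell)^D/D!\le2(2e/\Lambda)^D=:\theta.$$
With $\lambda=b+\theta$, we get $|g(\zeta')|\le\lambda$.

Suppose $\zeta\in B'\cap\Gamma$ has $|g(\zeta)|>\lambda$. Then the segment from $\zeta$ to $\zeta'$ contains a zero of the non-zero polynomial $g^2-\lambda^2$. By the tube bound, such points $\zeta$ have total volume at most $C\Lambda r\ell^d$. This is at most $2^{-d-2}\delta|B|$ when $c$ is small.

By (11), we therefore have $|g|\le\lambda$ on at least a fraction $2^{-d-2}\delta$ of $B$. The Remez inequality gives
$$|F(\xi)|=g(\xi)\le C_0^D(b+\theta).$$
Finally, $C_0^D\le CK^{1/20}e^{CK\rho}$ and $C_0^D\theta=2e^{-dD/\beta}\le2K^{-d}$. ∎

*Proof of Statement 2.* The lower bound is Statement 1. For the upper bound, take $K$ from (5), and again assume $K\ge1$ and $|M|=m$.

We first check that $[p]$ is covering. Let $z\in\mathcal Z\setminus\{0\}$. For small $c$, all cells have diameter at most $h/(4K)\le h/(2\|z\|)$. So every cell that meets the cap of radius $h/(2\|z\|)$ about $z/\|z\|$ contributes a node to $E_{[p]}(z)$. By comparing areas, there are at least $\gamma p\langle z\rangle^{-q}$ such cells.

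Next, let
$$\sigma=\max_{i\in[p]}\sup_{|s|\le n}|\nu(i,sa_i)|.$$
Each $\nu(i,sa_i)$ is an average of centered IID terms with modulus at most $p+1$ and variance at most $p$. It is also $(p+1)$-Lipschitz in $s$. Bernstein's inequality and a union bound on a grid of spacing $n^{-2}$ give
$$\mathbb E\sigma^2\le C\left(\frac{p\ln n}n+\frac{p^2\ln^2n}{n^2}\right)\le Cn^{-1/2}\ln n,$$
where we used $p^2\le n$.

The value of (4) at $(P,M^c)$ is at most $\sigma$, so the same holds at $(Q_0,T)$. Let $S=T\cap M^c$ and $F=\varphi_P-\varphi_{Q_0}$. Then $|F(sa_i)|\le2\sigma$ for $i\in S$ and $|s|\le n$.

For small $c$, (5) ensures $CK\le n$, $K\le n^{1/3}$, and $e^{CK\rho}\le n^{1/60}$. Lemma 4 thus yields
$$\tau:=2\sigma+\sup_{\|\xi\|\le2K}|F(\xi)|\le Cn^{1/30}\sigma+2K^{-d}.\tag{12}$$

We now compare $\tilde y$ with $y_n^\circ$. They agree at the nodes of $S$. At any node $i$, all our arrays depend on $z$ only through $\Pi_iz$, and $|\tilde y-\Phi_{Q_0}|\le\sigma$ for $z\in\mathcal Z$. So, for $i\notin S$ and $z\in\mathcal Z$,
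$$|\tilde y-y_n^\circ|\le|\tilde y-\Phi_{Q_0}|+|\Phi_{Q_0}-\Phi_P|+|\nu|\le\tau.$$
There are at most $2m$ such nodes. Jensen's inequality, the covering property, and (9) give
$$\|\tilde y-y_n^\circ\|_{[p]}^2\le\tau^2\sum_{i\notin S}\ \sum_{z:\,i\in E_{[p]}(z)}\frac{w(z)}{|E_{[p]}(z)|}\le C\tau^2\rho^qK^{q-1}\ln(2K).$$
Insert (12), and use $K\rho\le\ln n$, $K\le n^{1/3}$, and $\rho\le1$. We obtain
$$K^2\,\mathbb E\|\tilde y-y_n^\circ\|_{[p]}^2\le Cn^{\frac1{15}-\frac12+\frac13}(\ln n)^{q+2}+CK^{-d}\ln(2K)\le C.$$

Lemma 2 also gives $\mathbb E\|\nu\|_{[p]}^2\le CK^{2d-3}/n\le CK^{-2}$. By the definition of $\hat P$,
$$\|\Phi_{\hat P}-\Phi_P\|_{[p]}\le2\|\tilde y-\Phi_P\|_{[p]}\le2\|\tilde y-y_n^\circ\|_{[p]}+2\|\nu\|_{[p]}.$$
Lemma 1 now gives $\mathbb E\,W(\hat P,P)\le C/K$. ∎

*Proof of Statement 4.* For the upper bounds, use Statement 2 with $p=\lfloor\sqrt n\rfloor$ and Statement 3 with $p=\lceil n^{q/(2d-k)}\rceil$.

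The lower bounds follow from Statement 1. For $k=1$ and $m=\lfloor\epsilon p\rfloor$, note that
$$\epsilon^{1/q}\le(m/p)^{1/q}+p^{-1/q}.$$
Hence the last two terms in Statement 1 sum to at least $c\,\epsilon^{1/q}/\ln n$ for every $p$. ∎

## IV. Discussions and Future Directions

We have shown that adversaries change the optimal rate for learning the law of $X$ only in the fully asynchronous case. We close with two complements and some open questions.

**Reach of the lower bound:** The estimates in Section III-B hold query by query. They remain valid if the server chooses tuples adaptively and is told $M$. In particular, buffering reports that come from independent samples does not remove the logarithmic term. That term also applies to a single decision problem, depending on $A$ and $n$: choosing between the two losses $\pm\sin(K\omega^\top x)/K$.

**Exact learning with a fixed matrix:** One may instead ask for almost sure convergence to the exact value, as in [1]. Unless some direction is repeated more than $2m$ times, only polynomial statistics allow this. The degree-one condition below is the robust subspace of [3]. The use of differential operators follows the theory of ridge functions [22].

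**Proposition 2.** *Let $k=1$ and $p>2m$. Suppose the rows are non-zero and no line through the origin contains more than $2m$ of them. Let $f$ be continuous on $\mathbb B$. The following are equivalent.*

1. *Some estimator converges almost surely to $\mathbb Ef(X)$ for every $P$ and every adversary.*
2. *The function $f$ is a polynomial and, for every $j$ and every $S$ of size $p-2m$, its degree-$j$ part lies in $\operatorname{span}\{(a_i^\top x)^j:i\in S\}$.*

*Proof.* Assume the first statement and let $|S|=p-2m$. Suppose two laws have the same projections at the nodes of $S$. Split $S^c$ into two sets of size $m$. Under each law, let one of these sets simulate the other law. The transcripts then have the same distribution, so $f$ has the same mean under both laws.

Let $H$ be a real homogeneous polynomial that vanishes on the rows in $S$, and let $\phi$ be smooth with compact support in the interior of $\mathbb B$. Apply the preceding observation to the normalized positive and negative parts of $H(\partial)\phi$. It follows that $H(\partial)f=0$ as a distribution.

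Any non-zero $\zeta\in\mathbb C^d$ is parallel to at most $2m$ rows. Choose $S$ avoiding them. A product of real linear forms then vanishes on the rows in $S$ but not at $\zeta$. Thus, as $S$ varies, the polynomials $H$ have no common non-zero root. By the Nullstellensatz, their ideal contains all monomials of sufficiently high degree. So $f$ is a polynomial.

Its degree-$j$ part is annihilated by $H(\partial)$ for every $H$ of degree $j$ vanishing on the rows in $S$. Since $H(\partial)(a^\top x)^j=j!\,H(a)$, duality places that part in the stated span.

Conversely, assume the second statement. Choose a law $Q$ and $p-m$ nodes to minimize the largest discrepancy between their sample moments and the projected moments of $Q$, up to degree $\deg f$. The minimum tends to zero almost surely. At least $p-2m$ of the chosen nodes are honest, and there are finitely many such sets. Hence $\int f\,dQ\to\int f\,dP$. ∎

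**Open questions:** Our rate-optimal estimators search over subsets of nodes. We do not know whether the optimal exponent for $k\ge2$ can be attained in polynomial time. For $k=2$ and $m\asymp p$, the term $p^{-1/(d-2)}$ in Statement 3 is optimal up to a factor $\ln n$, but for $k\ge3$ fewer nodes may suffice. Finally, our constants depend on $d$. Learning in high dimensions will need structural assumptions on the law or the loss.
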